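# Super-Efficiency and Prewhitening in Independent Component Analysis with Symmetric Stable Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurate independent component analysis (ICA) can be after prewhitening, for a fixed number of sources that share a symmetric stable law of index $0<\alpha<2$. Without prewhitening, the optimal error from $n$ samples is of order $n^{-1/\alpha}$. First, we show that whitening by the sample covariance matrix forces an error of order at least $\max\{(\log n/n)^{1/\alpha},1/n\}$, whatever algorithm follows it. Second, we show that a prewhitened quasi maximum likelihood estimator attains this bound. Third, we find the exact rate of prewhitened characteristic-function ICA with Gaussian or Laplace weight. It is $n^{-1/2}$ for $\alpha\ge1$, $n^{1/2-1/\alpha}$ for $2/3\le\alpha\le1$, and $n^{-1}$ for $\alpha\le2/3$. Chen and Bickel conjectured that super-efficiency survives prewhitening. The conjecture thus holds for our quasi likelihood estimator, at a strictly slower rate than without prewhitening, and it holds for their characteristic-function estimator if and only if $\alpha<1$.**

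***Index Terms*—Characteristic function, independent component analysis, lower bound, prewhitening, stable distribution, super-efficiency.**

## I. Introduction

Independent component analysis (ICA) recovers hidden signals from linear mixtures of them [5]. One observes independent copies $\mathbf X(1),\dots,\mathbf X(n)$ of

$$\mathbf X=A\mathbf S, \tag{1}$$

where $A$ is an unknown nonsingular $m\times m$ matrix and $\mathbf S$ has independent components. Throughout this paper, $m\ge2$ is fixed and

$$\mathbb E e^{iuS_k}=e^{-|u|^\alpha},\qquad k=1,\dots,m,\qquad 0<\alpha<2. \tag{2}$$

An estimate $W$ of $A^{-1}$ matters only up to the order and scale of its rows. We therefore measure its error by

$$d(W)=\min_\pi\max_{k\ne l}\frac{|(WA)_{\pi(k)l}|}{|(WA)_{\pi(k)k}|},$$

where $\pi$ ranges over permutations and a ratio with zero denominator is infinite. When small, $d$ is within constant factors, depending on $A$, of the Amari error used in [4]. An estimator is *super-efficient* if its error is $o_P(n^{-1/2})$.

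Shereshevski, Yeredor, and Messer [15] found that quasi maximum likelihood estimation (quasi MLE) [12] is super-efficient for symmetric heavy-tailed sources. Many algorithms, however, begin by whitening the data and then search only over rotations. Chen and Bickel [4] proved that the resulting *acting parameter space* approaches the truth even when variances are infinite. They also studied PCFICA, the prewhitened version of the characteristic-function method of [10]. At the end of their Section IV, they conjectured that super-efficiency persists after prewhitening for two sources satisfying (2). The conjecture can be read as concerning either the quasi MLE or PCFICA, and we treat both.

For finite variances, Cardoso [3] showed that the whiteness constraint imposes a lower bound on the error, which affects the constant in a $\sqrt n$ rate. For heavy tails, Anderson *et al.* gave a polynomial-time algorithm [1] and justified orthogonalization by the sample covariance [2], assuming a moment of order above one. Davis and Ng [7, Prop. 2] record a consistency result of Davis and Fernandes for prewhitened distance covariance with one infinite-variance source. We know of no earlier work that decides the conjecture or gives the exact rate of a prewhitened estimator under (2).

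The orders of error that we prove, for every fixed $m\ge2$, are as follows.

| Range of $\alpha$ | Optimal without prewhitening | Optimal with prewhitening | PCFICA |
|---|---|---|---|
| $1\le\alpha<2$ | $n^{-1/\alpha}$ | $(\log n/n)^{1/\alpha}$ | $n^{-1/2}$ |
| $2/3<\alpha<1$ | $n^{-1/\alpha}$ | $n^{-1}$ | $n^{1/2-1/\alpha}$ |
| $0<\alpha\le2/3$ | $n^{-1/\alpha}$ | $n^{-1}$ | $n^{-1}$ |

Section II proves the lower bound for all prewhitened estimators. Section III shows that a quasi MLE attains it and establishes the benchmark without prewhitening. Section IV, the main part of the paper, gives matching upper and lower bounds for PCFICA. Section V concludes, and the Appendix proves four technical lemmas. We do not use the consistency theorems of [4].

For vectors and matrices, $|\cdot|$ is the largest absolute entry and $\|\cdot\|$ is the Euclidean norm. The off-diagonal part of a matrix $F$ is $F^\circ$, and $\mathbb P_n$ denotes the sample average. We write $\xi_n\gtrsim_P\eta_n$ if $\eta_n=O_P(\xi_n)$, and $\xi_n\asymp_P\eta_n$ if this holds in both directions. Estimators defined by minimization are arbitrary measurable choices of a global minimizer.

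## II. A Lower Bound for Prewhitening

### A. Review of Prewhitening and Stable Laws

Let $\hat\Sigma_{\mathbf x}$ be the sample covariance matrix, centered at the sample mean as in [4]. Up to row scaling and permutation, a prewhitened estimator takes its values in

$$\Omega_n=\{O\hat\Sigma_{\mathbf x}^{-1/2}:O\text{ orthogonal}\}=\{W:W\hat\Sigma_{\mathbf x}W^T=I\}.$$

To describe this set in terms of the sources, put

$$\sigma_n=n^{1/\alpha-1/2},\qquad p=\sigma_n^{-\alpha}=n^{\alpha/2-1},$$

$$U_k=S_k/\sigma_n,\qquad s_k=(\mathbb P_nU_k^2)^{1/2},\qquad Z_k=U_k/s_k.$$

Write $Z_{kj}=Z_k(j)$, and let $R$ be the sample covariance matrix of $\mathbf Z$. The outputs $W\mathbf X$, $W\in\Omega_n$, are exactly the vectors

$$\mathbf Y=B\mathbf Z,\qquad B=OR^{-1/2},\qquad O\text{ orthogonal}, \tag{3}$$

where $B=\sigma_nWA\,\mathrm{diag}(s_k)$.

Given all the moduli $|S_k(j)|$, the signs of the $S_k(j)$ are independent and uniform. The scales $s_k$ do not depend on these signs.

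We use the following classical facts [11], [13], [14].

- A variable $S$ with law (2) has a bounded density, and $P(|S|>x)\sim c_\alpha x^{-\alpha}$. For independent copies, $\sum c_jS(j)$ has the law of $(\sum|c_j|^\alpha)^{1/\alpha}S$.
- Suppose $V_j\ge0$ are i.i.d. with $P(V_j>x)\sim cx^{-\gamma}$. Then $\sum_{j\le n}V_j$, divided by $n$ if $\gamma>1$ or by $n\log n$ if $\gamma=1$, tends in probability to a positive constant. If $\gamma<1$, the sum divided by $n^{1/\gamma}$ converges in law to a positive variable.
- Any fixed number of the largest values of $n^{-1/\alpha}|S(j)|$ converge jointly in law to almost surely distinct positive limits.

Integrating the tail gives

$$\mathbb E\min(1,|xS|^\gamma)\le Cx^\alpha\qquad(x>0,\ \gamma>\alpha). \tag{4}$$

Finally, define

$$\beta_n=\begin{cases}(\log n/n)^{1/\alpha},&1\le\alpha<2,\\ 1/n,&0<\alpha<1.\end{cases}$$

*Lemma 1:*

i) $s_k\asymp_P1$. For fixed $N$, the $N$ largest values of $|Z_{kj}|$, and the gaps between them, are $\asymp_P\sqrt n$.

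ii) $\mathbb P_n\min(1,Z_k^2)=O_P(p)$.

iii) If $\alpha\le1$ and $k_1,\dots,k_r$ are distinct, then for every $\varepsilon>0$,
$$\mathbb P_n|Z_{k_1}\cdots Z_{k_r}|=O_P(n^{-1/2+\varepsilon}\sigma_n^{1-r}).$$

iv) $\|R-I\|=O_P(\beta_n)$, and $|R_{kl}|\asymp_P\beta_n$ for $k\ne l$.

*Proof:* Part i) follows from the facts above, since $s_k^2=n^{-2/\alpha}\sum_jS_k(j)^2$. Part ii) follows from (4). For iii), take $\gamma<\alpha$ close to $\alpha$ and use $\mathbb E(\sum_j|S_{k_1}(j)\cdots S_{k_r}(j)|)^\gamma\le Cn$.

For iv), write $R_{kl}=\mathbb P_nZ_kZ_l-(\mathbb P_nZ_k)(\mathbb P_nZ_l)$. Stability gives $|\mathbb P_nZ_k|\asymp_Pn^{-1/2}$, so the second term has exact order $1/n$. For $k=l$, the first term equals 1. For $k\ne l$, conditionally on source $l$, the sum $\sum_jS_k(j)S_l(j)$ is stable with scale $(\sum_j|S_l(j)|^\alpha)^{1/\alpha}\asymp_P(n\log n)^{1/\alpha}$. The first term then has exact order $(\log n/n)^{1/\alpha}$. For every $\alpha$, one of these two orders is negligible relative to the other. ∎

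In the proofs below we may restrict to the event that all $s_k$ lie in $[1/C_0,C_0]$, whose probability is close to one for large $C_0$. The positive constants $c,C$ may depend on $C_0$, $m$, and $\alpha$.

### B. Convergence Rate of the Acting Space

*Theorem 1:* Under (1) and (2),

$$\inf_{W\in\Omega_n}d(W)\asymp_P\beta_n.$$

*Proof:* Let $W\in\Omega_n$ have $d(W)\le1$. Scale and permute its rows so that $WA=I+F$, with $F=F^\circ$ and $|F|=d(W)$. If $\hat\Sigma_{\mathbf u}$ is the sample covariance of $\mathbf U$, then $(I+F)\hat\Sigma_{\mathbf u}(I+F)^T$ is diagonal. Its $(1,2)$ entry gives

$$s_1s_2|R_{12}|\le C\|\hat\Sigma_{\mathbf u}\|\,d(W).$$

Lemma 1 now yields the lower bound. For the upper bound, take $O=I$ in (3). ∎

The argument combines Cardoso's use of the whiteness constraint [3] with the order $(\log n/n)^{1/\alpha}$ of heavy-tailed sample correlations, due to Davis and Resnick [8]. The bound applies even to a rotation chosen with knowledge of $A$. We next show that this knowledge is not needed to reach it.

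## III. Convergence Rates of a Quasi MLE

### A. The Estimator and Its Rates

Fit centered Laplace densities with free scales to the outputs. After optimizing the scales, the criterion to be minimized is

$$\ell(W)=\sum_{k=1}^m\log\mathbb P_n|W_k\mathbf X|-\log|\det W|,$$

where $W_k$ is the $k$th row of $W$. It does not involve $\alpha$, and it is invariant under row scaling and permutation.

*Theorem 2:* Assume (1) and (2).

i) A minimizer of $\ell$ over all nonsingular matrices has error $O_P(n^{-1/\alpha})$.

ii) A minimizer of $\ell$ over $\Omega_n$ has error $\asymp_P\beta_n$.

iii) The rate in i) is optimal. There is $c>0$ such that, for any estimator $\hat W$ and all large $n$,
$$P\big(d(\hat W)\ge cn^{-1/\alpha}\big)\ge1/4$$
under at least one of the mixing matrices $A$ and $A(I+3cn^{-1/\alpha}\mathbf e_1\mathbf e_2^T)$.

The benchmark in i) is the analog of the rate of least absolute deviations in heavy-tailed autoregression, obtained by Davis, Knight, and Liu [6].

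### B. Proof of Theorem 2

Put $a_n=n^{1/\alpha}$ and $\Lambda(\mathbf g)=\sum_j|\mathbf g\cdot\mathbf S(j)|$. With $G=WA$, the criterion equals, up to a constant,

$$\ell_0(G)=\sum_k\log\Lambda(G_k)-\log|\det G|.$$

For $x\ge2$, let $\omega(x)=x\int_{1/x}^1v^{-\alpha}dv$. Its order is $x^\alpha$, $x\log x$, or $x$ according as $\alpha>1$, $\alpha=1$, or $\alpha<1$. The ratio $\omega(x)/x$ is increasing. The next two lemmas are proved in the Appendix.

*Lemma 2:* If $\ell_0(W_nA)\le\ell_0(I)+o_P(1)$, then $d(W_n)=o_P(1)$.

*Lemma 3:* Let $F$ range over matrices with zero diagonal.

i) For each $\varepsilon>0$ there are $c,M,\tau>0$ such that, for large $n$, with probability at least $1-\varepsilon$,
$$\ell_0(I+F)-\ell_0(I)\ge c\,\frac{\omega(a_n|F|)}{\omega(a_n)}\quad\text{whenever }M/a_n\le|F|\le\tau.$$

ii) If $t_n\to0$ is deterministic and $a_nt_n\to\infty$, then
$$\sup_{|F|\le t_n}\{\ell_0(I+F)-\ell_0(I)\}=O_P\big(\omega(a_nt_n)/\omega(a_n)\big).$$

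*Proof of Theorem 2:* The unconstrained minimizer has $\ell_0\le\ell_0(I)$, so Lemmas 2 and 3 i) prove i).

For ii), take $t_n=K\beta_n$ with $K$ large, and note that $a_nt_n\to\infty$. By Theorem 1, with probability close to one, $\Omega_n$ contains a matrix with error at most $t_n$. By Lemma 3 ii), the constrained minimizer $\hat W$ then satisfies

$$\ell_0(\hat WA)-\ell_0(I)\le C\omega(a_nt_n)/\omega(a_n)\le Ct_n$$

with probability close to one. It is consistent by Lemma 2. By Lemma 3 i), either $d(\hat W)<M/a_n$ or $c\,\omega(a_nd(\hat W))\le C\omega(a_nt_n)$. Since $\omega(x)/x$ increases, $d(\hat W)=O_P(\beta_n)$. Theorem 1 gives the reverse bound.

For iii), set $\theta=3c/a_n$. The law (2) is a Gaussian scale mixture whose variance $V$ is positive stable [14]. Since $\mathbb E(1/V)<\infty$, its Fisher information for location is finite. Given the other sources, the two laws of $A^{-1}\mathbf X$ differ by a shift $\theta S_2$ of the first coordinate. Their squared Hellinger distance is therefore at most

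$$C\,\mathbb E\min(1,\theta^2S_2^2)\le Cc^\alpha/n.$$

For small $c$, the laws of the two samples are within $1/2$ in total variation. For large $n$, no $W$ has error below $\theta/3$ under both matrices, because the ratio of the $(1,2)$ entry to the $(1,1)$ entry changes by $\theta$. This proves iii). ∎

*Remark:* One could whiten with the uncentered matrix $\mathbb P_n\mathbf X\mathbf X^T$. The product of means then disappears from the proof of Lemma 1 iv). Theorems 1 and 2 ii) hold, by the same proofs, with $\beta_n=(\log n/n)^{1/\alpha}$ for every $\alpha$. Thus centering causes the polynomial loss for $\alpha<1$, and a logarithmic loss remains without it.

## IV. Convergence Rates of PCFICA

### A. The Estimator and the Main Result

Let $\lambda$ be the standard Gaussian or Laplace density, the two weights recommended in [4]. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\lambda$ refer to $L^2$ with weight $\prod_k\lambda(t_k)$. For any matrix $B$, put $\mathbf Y=B\mathbf Z$ and

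$$D_B(\mathbf t)=\mathbb P_ne^{i\mathbf t\cdot\mathbf Y}-\prod_k\mathbb P_ne^{it_kY_k}.$$

PCFICA minimizes $\|D_B\|_\lambda^2$ over the matrices in (3). Denote the minimizer by $\hat B$ and the corresponding element of $\Omega_n$ by $\hat W$.

*Theorem 3:* Under (1) and (2), with either weight, $d(\hat W)\asymp_P\delta_n$, where

$$\delta_n=\begin{cases}n^{-1/2},&1\le\alpha<2,\\ n^{1/2-1/\alpha},&2/3\le\alpha\le1,\\ n^{-1},&0<\alpha\le2/3.\end{cases}$$

Thus PCFICA is super-efficient if and only if $\alpha<1$. It attains the bound of Theorem 1 if and only if $\alpha\le2/3$.

The threshold at 1 has a simple explanation. A standardized source is of order one or larger in about a fraction $p$ of the observations. Two sources are that large together in about $np^2=n^{\alpha-1}$ observations. The contrast interprets these coincidences as dependence, and they disappear exactly when $\alpha<1$. The rest of this section is the proof.

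Let $\rho$ be the characteristic function of $\lambda$, so that $\rho(z)=e^{-z^2/2}$ or $(1+z^2)^{-1}$. Put $L=1-\rho$ and

$$\psi(z)=-\rho'(z)=\int u\sin(uz)\lambda(u)\,du.$$

Then $0\le\rho(z)\le\min(1,C/z^2)$, and $L(z)$ is comparable to $\min(1,z^2)$. Also $|\psi(z)|\le C\min(|z|,1/|z|)$, and $\psi(z)/z$ is bounded below by a positive constant on bounded sets.

With $f_k=e^{it_kZ_k}-1$, expanding the products gives

$$D_I=\sum_{\mathcal K\subset\{1,\dots,m\},\ \#\mathcal K\ge2}\Big(\mathbb P_n\prod_{k\in\mathcal K}f_k-\prod_{k\in\mathcal K}\mathbb P_nf_k\Big). \tag{5}$$

*Lemma 4:* For every $\alpha$,
$$\|D_I\|_\lambda=O_P(pn^{-1/2}),\qquad \|(1+\|\mathbf t\|)\mathbb P_nf_k\|_\lambda=O_P(p).$$
If $\alpha\le1$, then $\|D_I\|_\lambda=O_P(p^2)$, and the terms of (5) with $\#\mathcal K\ge3$ have norm $O_P(n^{-1/2+\varepsilon}p^2)$ for every $\varepsilon>0$.

Let $\dot D_B[F]$ be the derivative of $D_B$ in the direction $F$. Its coordinates are

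$$\frac{\partial D_B}{\partial B_{kl}}=it_k\Big(\mathbb P_n[Z_le^{i\mathbf t\cdot\mathbf Y}]-\mathbb P_n[Z_le^{it_kY_k}]\prod_{r\ne k}\mathbb P_ne^{it_rY_r}\Big). \tag{6}$$

Since $\mathbb P_nZ_l^2=1$, the first and second derivatives of $B\mapsto D_B$ are bounded in norm by a constant.

To approximate (6), put $\xi_{lj}=Z_{lj}/\sqrt n$ and $u^{\langle\gamma\rangle}=\mathrm{sgn}(u)|u|^\gamma$, and define

$$q_l(u)=\begin{cases}i\alpha s_l^{-\alpha}u^{\langle\alpha-1\rangle},&\alpha>1,\\ \sum_j\xi_{lj}(e^{iuZ_{lj}}-1),&\alpha\le1,\end{cases}\qquad J[F](\mathbf t)=\sum_{k\ne l}F_{kl}\,it_kq_l(t_l).$$

Replacing $\mathbf t$ by $-\mathbf t$ conjugates $D_B$, $\dot D_B[F]$, and $J[F]$. Inner products between these functions are therefore real.

*Lemma 5:*

i) $\|q_l\|_\lambda=O_P(1)$, and $\|J[F]\|_\lambda\asymp_P\|F^\circ\|$ uniformly in $F$.

ii) If $\alpha>1$ and $B_n\to_PI$, then $\dot D_B=pJ+o_P(p)$ in operator norm, uniformly for $B$ on the segment from $I$ to $B_n$.

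iii) If $\alpha\le1$, then $\dot D_I=n^{-1/2}J+O_P(n^{-1/2+\varepsilon}p)$ in operator norm for every $\varepsilon>0$.

Lemmas 4 and 5 are proved in the Appendix. For the lower bounds we use Erdős's form of the Littlewood–Offord inequality [9]. Let $\epsilon_j$ be independent uniform signs, and suppose that at least $N$ of the real numbers $w_j$ have $|w_j|\ge w>0$. Then $\sum\epsilon_jw_j$ lies in any given open interval of length $2w$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. Consequently,

$$P\Big(\Big|\sum_j\epsilon_jw_j-y\Big|\le x\Big)\le\frac{1+x/w}{\sqrt N}\qquad(x\ge0,\ y\in\mathbb R). \tag{7}$$

### B. Localization of the Global Minimizer

The contrast is invariant under signed row permutations. Choose the version of $\hat B$ closest to $I$, and write $\hat B=I+E$.

*Lemma 6:* $\|E\|$ is $o_P(1)$ if $\alpha>1$, is $O_P(n^{-1/2})$ if $\alpha=1$, and is $o_P(n^{-1/2})$ if $\alpha<1$.

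*Proof:* We test $D_B$ against the constant function. On $[0,1]^m$, let

$$\Phi(\mathbf x)=\prod_k(1-x_k)-1+\sum_kx_k.$$

This function is nondecreasing in each coordinate, so $\Phi(\mathbf x)\ge x_kx_{k'}$ for $k\ne k'$. Bonferroni's inequality gives $\Phi(\mathbf x)\le\sum_{k<k'}x_kx_{k'}$. With $\mathbf L=(L(Y_k))_k$, we have

$$\langle D_B,1\rangle=\mathbb P_n\Phi(\mathbf L)-\Phi(\mathbb P_n\mathbf L).$$

For bounded $B$, Lemma 1 ii) gives $\mathbb P_n\mathbf L=O_P(p)$ uniformly. Since $R^{-1/2}$ competes with $\hat B$, the output $\mathbf Y=\hat B\mathbf Z$ satisfies

$$V_n:=\max_{k\ne k'}\sum_jL(Y_{kj})L(Y_{k'j})\le n\|D_{R^{-1/2}}\|_\lambda+O_P(np^2).$$

If $\alpha>1$, then $\|D_{R^{-1/2}}\|_\lambda\le\|D_I\|_\lambda+O_P(\beta_n)=o_P(p)$. If $\alpha\le1$, Taylor's formula and Lemmas 4 and 5 give $\|D_{R^{-1/2}}\|_\lambda=O_P(p^2+n^{-1/2}\beta_n)$. Hence

$$V_n=o_P(np)\ \ (\alpha>1),\qquad V_n=O_P(1)\ \ (\alpha=1),\qquad V_n=o_P(1)\ \ (\alpha<1). \tag{8}$$

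Let $\theta$ be the maximum, over the columns of $\hat B$, of the second largest absolute entry. If each column of an orthogonal matrix is close to a signed coordinate vector, these vectors lie on different axes. Since $\hat B$ is within $O_P(\beta_n)$ of an orthogonal matrix, it follows that $\|E\|\le C\theta+O_P(\beta_n)$. Also, with probability tending to one, each column of $\hat B$ has an entry of modulus at least $1/(2\sqrt m)$.

For $v\ge1$, let $N_l(v)$ count the indices $j$ with $|S_l(j)|\ge v\sigma_n$ and $|S_r(j)|\le1$ for all $r\ne l$. It is binomial with mean at least $cnpv^{-\alpha}$. Take a column $l$ that attains $\theta$. At each counted index, one output has modulus at least $cv-C/\sigma_n$, and another has modulus at least $c\theta v-C/\sigma_n$. Thus, for large $n$,

$$V_n\ge c\,\min_lN_l(v)\,\min\{1,(c\theta v-C/\sigma_n)_+^2\}. \tag{9}$$

If $\alpha>1$, take $v=1$. Then $\min_lN_l(v)\ge cnp$ with probability tending to one, and (8) gives $\theta=o_P(1)$.

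If $\alpha\le1$, take $v=\sqrt n/K$ with $K$ large and fixed. Chebyshev's inequality gives $\min_lN_l(v)\ge cK^\alpha$ outside an event of probability $CK^{-\alpha}$. For $\alpha<1$, (8) and (9) then give $\sqrt n\,\theta=o_P(1)$. For $\alpha=1$, the inequality $\sqrt n\,\theta\ge K$ forces $V_n\ge cK$, so $\sqrt n\,\theta=O_P(1)$. Finally, $\beta_n=o(n^{-1/2})$. ∎

The constraint $\hat BR\hat B^T=I$ gives $E+E^T=O_P(\|E\|^2+\beta_n)$, and hence $\|E\|=O_P(\|E^\circ\|+\beta_n)$. Moreover, $d(\hat W)\asymp_P\|E^\circ\|$ because $s_k\asymp_P1$. Theorem 1 and Lemma 5 i) now imply

$$d(\hat W)\asymp_P\|E\|\asymp_P\|J[E]\|_\lambda. \tag{10}$$

Let $\Theta=\mathbf e_1\mathbf e_2^T-\mathbf e_2\mathbf e_1^T$. The curve $x\mapsto e^{x\Theta}\hat B$ stays in the set (3), so

$$\langle D_{\hat B},\dot D_{\hat B}[\Theta\hat B]\rangle=0. \tag{11}$$

### C. Proof of Theorem 3 for $1<\alpha<2$

*Upper bound.* By Lemmas 4 and 5 ii),

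$$\|D_{\hat B}\|_\lambda\le\|D_{R^{-1/2}}\|_\lambda\le\|D_I\|_\lambda+O_P(p\beta_n)=O_P(pn^{-1/2}).$$

Lemmas 5 ii) and 6 also give $D_{\hat B}-D_I=pJ[E]+o_P(p\|E\|)$. By (10), $\|E\|=O_P(n^{-1/2})$.

*Lower bound.* We have $\dot D_{\hat B}[\Theta\hat B]=pJ[\Theta]+o_P(p)$. Therefore (11) yields

$$\langle D_I,J[\Theta]\rangle=O_P(p\|E\|)+o_P(pn^{-1/2}).$$

It suffices to prove that $n|\langle D_I,J[\Theta]\rangle|\gtrsim_P\sqrt{np^2}$.

Write $n\langle D_I,J[\Theta]\rangle=\sum_jw_j$, where

$$w_j=\Big\langle e^{it_1Z_{1j}}\Big(\prod_{r>1}e^{it_rZ_{rj}}-\prod_{r>1}(1+\mathbb P_nf_r)\Big),\,J[\Theta]\Big\rangle.$$

The function $J[\Theta]$ is odd in $t_1$. Changing the sign of $S_1(j)$ therefore changes the sign of $w_j$ and leaves the other summands unchanged. Thus (7) applies conditionally on everything except the signs of source 1.

The function $J[\Theta]$ is also odd in $t_2$, so the factor $1+\mathbb P_nf_2$ may be replaced by $\mathbb P_nf_2$. By Lemma 4, uniformly in $j$,

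$$w_j=\alpha\,\Psi_s(U_1(j),U_2(j))\prod_{r>2}\rho(Z_{rj})+O_P(p).$$

Here, with $\varphi(z)=\int u^{\langle\alpha-1\rangle}\sin(uz)\lambda(u)\,du$,

$$\Psi_s(x,y)=s_2^{-\alpha}\psi(x/s_1)\varphi(y/s_2)-s_1^{-\alpha}\varphi(x/s_1)\psi(y/s_2).$$

Since $\alpha\ne2$, uniqueness of the Fourier transform shows that the odd functions $\varphi$ and $\psi$ are linearly independent. Hence no $\Psi_s$ vanishes identically on $(0,\infty)^2$. By continuity and compactness, there are $c>0$ and finitely many nondegenerate rectangles in $(0,\infty)^2$ such that, for each $s\in[1/C_0,C_0]^2$, we have $|\Psi_s|\ge c$ on one of them.

Since $np^2\to\infty$, with probability tending to one each rectangle contains at least $cnp^2$ points $(U_1(j),U_2(j))$ for which $|S_r(j)|\le1$ for all $r>2$. Thus at least $cnp^2$ of the $|w_j|$ exceed a positive constant. By (7), the conditional probability that $|\sum w_j|\le\eta\sqrt{np^2}$ is at most $C\eta+o(1)$. Letting $\eta\to0$ completes the proof. ∎

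### D. Proof of Theorem 3 for $0<\alpha\le1$

In this range, $1/\sigma_n=p^{1/\alpha}\le p\le n^{-1/2}$ and $\delta_n=\max(1/\sigma_n,1/n)$. We also have

$$p^{3/2}=o(1/\sigma_n)\ \text{ if }\alpha>2/3,\qquad p^{3/2}\le1/n\ \text{ if }\alpha\le2/3. \tag{12}$$

*The gradient at the truth.* Put $\chi(z,y)=\rho(z-y)-\rho(z)\rho(y)$ and

$$T_l=-\int q_l\lambda=\sum_j\xi_{lj}L(Z_{lj}),$$

$$h_l(z)=\int(e^{iuz}-1)\overline{q_l(u)}\lambda(u)\,du=T_lL(z)+\sum_j\xi_{lj}\chi(z,Z_{lj}). \tag{13}$$

By Lemma 5 i) and the Cauchy–Schwarz inequality, $T_l$ and the supremum norms of $h_l,h_l',h_l''$ are $O_P(1)$. For $k\ne l$, define

$$H_{kl}=h_l(Z_l)+T_l\sum_{r\ne k,l}L(Z_r).$$

Take the inner product of $it_kq_l(t_l)$ with a term of (5) having $\#\mathcal K=2$. It vanishes unless $k\in\mathcal K$, because $\lambda$ is even. Direct integration gives

$$\langle f_kf_l,it_kq_l\rangle=\psi(Z_k)h_l(Z_l),\qquad \langle f_kf_r,it_kq_l\rangle=\psi(Z_k)T_lL(Z_r)\quad(r\ne k,l).$$

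The terms with $\#\mathcal K=2$ thus contribute

$$\mathbb P_n[\psi(Z_k)H_{kl}]-\mathbb P_n\psi(Z_k)\cdot\mathbb P_nH_{kl}.$$

Conditioning on the moduli and using Lemma 1 ii) gives $\mathbb P_n\psi(Z_k)=O_P(\sqrt{p/n})$. Since $\mathbb P_nh_l(Z_l)=\langle\mathbb P_nf_l,q_l\rangle$, Lemmas 1 and 4 give $\mathbb P_nH_{kl}=O_P(p)$.

The remaining terms of (5) and the remainder in Lemma 5 iii) contribute $O_P(n^\varepsilon p^2\|F\|)$ to $n\langle D_I,\dot D_I[F]\rangle$. Taking $\varepsilon<1/4$, we obtain

$$n\langle D_I,\dot D_I[F]\rangle=\sum_{k\ne l}F_{kl}Q_{kl}+O_P(p^{3/2}\|F\|),\qquad Q_{kl}=\sqrt n\,\mathbb P_n[\psi(Z_k)H_{kl}]. \tag{14}$$

*Upper bound.* Lemma 6 covers $\alpha=1$, so let $\alpha<1$. We first show that $Q_{kl}=O_P(1/\sigma_n)$.

We have $h_l(0)=0$ and $h_l'(0)=\sqrt n\,\mathbb P_n[Z_l\psi(Z_l)]=O_P(\sqrt n\,p)$. Therefore

$$|H_{kl}|\le O_P(1)\sum_{r\ne k}\min(1,Z_r^2)+O_P(\sqrt n\,p)|Z_l|.$$

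Since $\sqrt n\,p$ is a negative power of $n$, Lemma 1 iii) shows that the last term contributes $o_P(1/\sigma_n)$ to $Q_{kl}$. For the other terms, it suffices that $\sum_jx_j=O_P(1)$, where $x_j=n^{-1/2}|S_k(j)|\min(1,U_r(j)^2)$. Applying (4) first to source $k$ and then to source $r$ gives

$$P\Big(\sum_jx_j>K\Big)\le n\,\mathbb E\min(1,x_1/K)\le Cn(K\sqrt n)^{-\alpha}\,\mathbb E\min(1,|U_r|^{2\alpha})\le CK^{-\alpha}.$$

This proves the claim. By (12), the quantity (14) is $O_P(\delta_n\|F\|)$.

Now $D_{I+F}=D_I+\dot D_I[F]+O(\|F\|^2)$ and $n\|D_I\|_\lambda=o_P(1)$. If $\|F\|=o_P(n^{-1/2})$, Lemma 5 iii) therefore gives

$$n\big(\|D_{I+F}\|_\lambda^2-\|D_I\|_\lambda^2\big)=\|J[F]\|_\lambda^2+O_P(\delta_n\|F\|)+o_P(\|F\|^2).$$

This applies to $F=E$ by Lemma 6, and to $F=R^{-1/2}-I=O_P(1/n)$. The contrast at the first point is no larger than at the second, so

$$\|J[E]\|_\lambda^2\le O_P(\delta_n\|E\|+\delta_n^2)+o_P(\|E\|^2).$$

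By (10), $\|E\|=O_P(\delta_n)$.

*Lower bound.* Theorem 1 covers $\alpha\le2/3$, so let $2/3<\alpha\le1$. By Lemmas 5 and 6 and the bound on second derivatives, $\dot D_B=O_P(n^{-1/2})$ on the segment from $I$ to $\hat B$. Thus

$$D_{\hat B}-D_I=O_P(n^{-1/2}\|E\|),\qquad \dot D_{\hat B}[\Theta\hat B]-\dot D_I[\Theta]=O_P(\|E\|).$$

Since $n\|D_I\|_\lambda=O_P(1)$, equation (11) gives $n\langle D_I,\dot D_I[\Theta]\rangle=O_P(\|E\|)$. By (12) and (14), it remains to prove

$$|Q_{12}-Q_{21}|\gtrsim_P1/\sigma_n. \tag{15}$$

We apply (7) twice, first to source 2 and then to source 1.

Define

$$\Xi=n^{-1/2}\sum_j\psi(Z_{2j})\sum_{r\ne2}L(Z_{rj}).$$

This is linear in the signs of source 2 and does not depend on the other signs. Fix $0<\eta<1$. The number of indices with $|U_1(j)|\ge1$ and $\eta\sqrt n\le|S_2(j)|\le2\eta\sqrt n$ is binomial, with mean at least $c\eta^{-\alpha}$ for large $n$. At these indices $Z_{2j}$ is bounded, because $\sigma_n\ge\sqrt n$. The corresponding summands of $\Xi$ thus have modulus at least $c\eta/\sigma_n$. By Chebyshev's inequality and (7), $|\Xi|\le c\eta/\sigma_n$ has probability at most $C\eta^{\alpha/2}$. Hence

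$$|\Xi|\gtrsim_P1/\sigma_n. \tag{16}$$

Next, (13) gives the identity

$$Q_{12}-Q_{21}=-T_1\Xi+\frac1{\sqrt n}\sum_j\psi(Z_{1j})H_{12}(j)-\frac1{\sqrt n}\sum_{j,j'}\psi(Z_{2j})\,\xi_{1j'}\,\chi(Z_{1j},Z_{1j'}).$$

Fix $N$, and let $\mathcal I$ index the $N$ largest values of $|S_1(j)|$. The terms of the two sums that involve $\mathcal I$ are negligible:

- For $j\in\mathcal I$ and $r\ne1$, independence gives $Z_{rj}=O_P(1/\sigma_n)$. Hence $H_{12}(j)$ and $\psi(Z_{2j})$ are $O_P(1/\sigma_n)$. The sum over $j'$ is $O_P(1)$ by (13). These terms total $O_P(n^{-1/2}/\sigma_n)$.
- For $j\notin\mathcal I$ and $j'\in\mathcal I$, Lemma 1 i) and the decay of $\rho$ give $\chi(Z_{1j},Z_{1j'})=O_P(1/n)$ uniformly. These terms total $O_P(n^{-1/2}\mathbb P_n|Z_2|)=O_P(n^{-1+\varepsilon})$. This is $o_P(1/\sigma_n)$ for small $\varepsilon$, because $\alpha>2/3$.

Since $H_{12}$ does not involve source 1, we obtain

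$$Q_{12}-Q_{21}=Q'-T_1\Xi+o_P(1/\sigma_n),$$

where neither $Q'$ nor $\Xi$ depends on the signs of $S_1(j)$, $j\in\mathcal I$. The variable $T_1$ is affine in these signs, and its $N$ coefficients have moduli at least

$$w=\min_{j\in\mathcal I}|\xi_{1j}|L(Z_{1j})\asymp_P1.$$

By (7), $P(|Q'-T_1\Xi|\le w|\Xi|)\le2/\sqrt N$. Therefore

$$\limsup_nP\big(|Q_{12}-Q_{21}|\le\eta/\sigma_n\big)\le\frac2{\sqrt N}+\limsup_nP\big(w|\Xi|\le2\eta/\sigma_n\big).$$

Let $\eta\to0$, using (16), and then let $N\to\infty$. This proves (15) and completes the proof of Theorem 3. ∎

## V. Conclusion

For any fixed number of sources with a common symmetric stable law, we have separated the error imposed by prewhitening from the error introduced by the contrast. First, whitening by the sample covariance costs a factor $(\log n)^{1/\alpha}$ when $\alpha\ge1$, and a factor $n^{1/\alpha-1}$ when $\alpha<1$. Second, the Laplace quasi MLE loses nothing further in rate, so it remains super-efficient, as conjectured in [4]. Third, PCFICA with Gaussian or Laplace weight loses an additional power of $n$ exactly when $\alpha>2/3$, and it is not super-efficient when $\alpha\ge1$. For Cauchy sources, the three rates in our table are $1/n$, $(\log n)/n$, and $1/\sqrt n$.

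These results concern exact global minimizers. They do not cover skewed sources or unequal tail indices.

## Appendix

Write $\Lambda_k=\Lambda(\mathbf e_k)$. The facts in Section II-A give $\Lambda_k\asymp_P\omega(a_n)$.

*Proof of Lemma 2:* Let $\nu=\max(1,\alpha)$. We claim that, uniformly in $\mathbf g\ne0$,

$$\Lambda(\mathbf g)=(1+o_P(1))\Big(\sum_k|g_k\Lambda_k|^\nu\Big)^{1/\nu}. \tag{17}$$

If $\alpha\ge1$, stability and the weak law give $\Lambda(\mathbf g)/\omega(a_n)\to_Pc\|\mathbf g\|_\alpha$ for each $\mathbf g$. These functions have Lipschitz constants $O_P(1)$, so the convergence is uniform on the unit sphere.

If $\alpha<1$, use

$$0\le\sum_k|x_k|-\Big|\sum_kx_k\Big|\le2\sum_{k<l}\min(|x_k|,|x_l|).$$

The variable $\min(|S_k|,|S_l|)$ has a finite moment of some order in $(\alpha,1)$. Its sample sum is therefore $o_P(a_n)$, and (17) follows.

With $G'=G\,\mathrm{diag}(\Lambda_k)$, we conclude that, uniformly in $G$,

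$$\ell_0(G)-\ell_0(I)=\log\frac{\prod_k\|G'_k\|_\nu}{|\det G'|}+o_P(1).$$

Normalize the rows of $G'$ to Euclidean length one. The logarithm is continuous and tends to infinity at singular matrices. Since $\nu<2$, Hadamard's inequality shows that it is nonnegative and vanishes only at signed permutation matrices. Compactness and $\Lambda_k/\Lambda_l\asymp_P1$ finish the proof. ∎

*Proof of Lemma 3:* Fix $k$. Put $x_j=|S_k(j)|$ and $\boldsymbol\eta_j=-\mathrm{sgn}(S_k(j))(S_l(j))_{l\ne k}$. The vector $\boldsymbol\eta_j$ has independent coordinates with law (2) and is independent of $x_j$. For $\mathbf g$ with $g_k=0$,

$$\Gamma_k(\mathbf g):=\Lambda(\mathbf e_k+\mathbf g)-\Lambda_k=-\mathbf g\cdot\sum_j\boldsymbol\eta_j+2\sum_j(\mathbf g\cdot\boldsymbol\eta_j-x_j)_+. \tag{18}$$

The linear term is $O_P(a_n)|\mathbf g|$. We first show that, with probability close to one and for suitable $c$ and $M_0$,

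$$\Gamma_k(\mathbf g)\ge c\,\omega(a_n|\mathbf g|)\quad\text{whenever }M_0/a_n\le|\mathbf g|\le1. \tag{19}$$

Suppose $\alpha\ge1$. By selecting the largest coordinate of $\mathbf g$, we have $\mathbf g\cdot\boldsymbol\eta_j\ge|\mathbf g|y_j$ for one of the $2(m-1)$ sequences

$$y_j=\pm\eta_{jl}-\sum_{r\ne k,l}|\eta_{jr}|.$$

For each sequence, the count $N(v)=\#\{j:x_j\le1,\ y_j>v\}$ is binomial with mean at least $cnv^{-\alpha}$ when $v\ge1$. Apply Chebyshev's inequality at dyadic values of $v$ and use monotonicity. Outside an event of probability $C\varepsilon^\alpha$, this gives $N(v)\ge cnv^{-\alpha}$ for all $1\le v\le\varepsilon a_n$. Hence, for $1/(\varepsilon a_n)\le|\mathbf g|\le1$,

$$\sum_j(\mathbf g\cdot\boldsymbol\eta_j-x_j)_+\ge|\mathbf g|\int_{1/|\mathbf g|}^{\varepsilon a_n}N(v)\,dv\ge c\,\omega(a_n|\mathbf g|)-C_\varepsilon a_n|\mathbf g|.$$

Since $\omega(x)/x\to\infty$, (19) follows.

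Suppose $\alpha<1$. We have $|x-y|-x\ge|y|-2\min(x,|y|)$ for $x\ge0$. For $|\mathbf g|\ge M_0/a_n$, it follows that

$$\Gamma_k(\mathbf g)\ge\Lambda(\mathbf g)-2a_n|\mathbf g|\sum_j\min(x_j/M_0,\|\boldsymbol\eta_j\|_1/a_n).$$

By (17), $\Lambda(\mathbf g)\ge ca_n|\mathbf g|$ for all $\mathbf g$ with probability close to one. Moreover,

$$n\,\mathbb E\min(1,x_1/M_0,\|\boldsymbol\eta_1\|_1/a_n)\le C\int_0^1P(x_1>M_0v)\,v^{-\alpha}dv,$$

which tends to zero as $M_0\to\infty$. Markov's inequality gives (19).

Since $F$ has zero trace,

$$\ell_0(I+F)-\ell_0(I)=\sum_k\log\big(1+\Gamma_k(F_k)/\Lambda_k\big)+O(|F|^2). \tag{20}$$

Here $\Gamma_k(F_k)/\Lambda_k=O_P(|F|)$ uniformly. With $\gamma=\max(\alpha,3/2)<2$, the explicit order of $\omega$ gives

$$t^\gamma\le C\omega(a_nt)/\omega(a_n)\qquad(2/a_n\le t\le1). \tag{21}$$

By (18) and (19), every $\Gamma_k(F_k)$ is at least $-CM_0$. A row attaining $|F|$ has $\Gamma_k(F_k)\ge c\,\omega(a_n|F|)$. For $M$ large, this row dominates the negative terms of the sum in (20). For $\tau$ small, it also dominates the remainder, by (21). This proves i).

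For ii), with probability close to one we have $\max_j\|\boldsymbol\eta_j\|_1\le Ka_n$ for a large constant $K$. For $|\mathbf g|\le t_n$, the last sum in (18) is then at most $\sum_j(t_n\min(\|\boldsymbol\eta_j\|_1,Ka_n)-x_j)_+$. Since $x_j$ has a bounded density, this has expectation at most

$$Cnt_n\int_0^{Ka_n}v^{-\alpha}\min(1,t_nv)\,dv\le C_K\,\omega(a_nt_n).$$

Equations (18), (20), and (21) now give ii). ∎

*Proof of Lemma 4:* Substitute $t_k=s_ku_k$ in the integrals. Since $s_k\lambda(s_ku)\le C_0\lambda(u/C_0)$, it suffices to bound the corresponding functions of $\mathbf U$ under a fixed weight with finite moments.

Let $c_k=e^{-p|u_k|^\alpha}$ and $g_k=e^{iu_kU_k}-c_k$. The $g_k$ are independent and centered, and $\mathbb E|g_k|^2\le\min(1,2p|u_k|^\alpha)$. In these variables, $D_I$ equals

$$\sum_{\#\mathcal K\ge2}\Big(\mathbb P_n\prod_{k\in\mathcal K}g_k-\prod_{k\in\mathcal K}\mathbb P_ng_k\Big)\prod_{k\notin\mathcal K}c_k.$$

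Its mean square is at most $Cp^2\|\mathbf u\|^{2\alpha}/n$. Also,

$$\mathbb E|\mathbb P_ne^{iuU_k}-1|^2\le p^2|u|^{2\alpha}+2p|u|^\alpha/n,$$

and $1/n\le p$. Integration proves the first two assertions.

Let $\alpha\le1$, and use $|f_k|\le\min(2,|t_kZ_k|)$ with Lemma 1 iii). A term of (5) with $\#\mathcal K\ge3$ has norm

$$O_P(n^{-1/2+\varepsilon}\sigma_n^{-2}+p^3)=O_P(n^{-1/2+\varepsilon}p^2).$$

A term with $\#\mathcal K=2$ has norm $O_P(n^{-1/\alpha+\varepsilon}+p^2)$. If $\alpha<1$, this is $O_P(p^2)$ for small $\varepsilon$, since $1/\alpha>2-\alpha$. If $\alpha=1$, the bound $\|D_I\|_\lambda=O_P(p^2)$ is the first assertion. ∎

*Proof of Lemma 5:*

i) The bound on $\|q_l\|_\lambda$ is immediate for $\alpha>1$. For $\alpha<1$, it follows from $\sum_j|\xi_{lj}|=O_P(1)$.

For $\alpha=1$, change variables as in the preceding proof and consider $\sqrt n\,\mathbb P_n[U_l(e^{iuU_l}-1)]$. For large $K$, restricting to $|U_l|\le K\sqrt n$ changes nothing with probability close to one. The restricted expression has variance at most $CK$. Since $U_l$ is Cauchy with scale $p=n^{-1/2}$, its mean is

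$$\frac{2i}\pi\int_0^{K\sqrt n}\frac{x^2}{p^2+x^2}\,\frac{\sin ux}{x}\,dx.$$

This is bounded uniformly in $u$ and $n$ by the second mean value theorem. Thus $\|q_l\|_\lambda=O_P(1)$ in all cases, which also gives the upper bound for $J$.

For the lower bound, let $q_l^\perp$ be the component of $q_l$ orthogonal to $1$ and $u$ in $L^2(\lambda)$. The functions $t_kq_l^\perp(t_l)$, $k\ne l$, are mutually orthogonal. They are also orthogonal to every polynomial of degree at most one in each variable. Hence

$$\|J[F]\|_\lambda\ge c\|F^\circ\|\min_l\|q_l^\perp\|_\lambda.$$

If $\alpha>1$, the minimum is $\asymp_P1$, because $u^{\langle\alpha-1\rangle}$ is not affine.

If $\alpha\le1$, let $z$ be the value of $Z_{lj}$ with largest modulus. Lemma 1 i), the decay of $\rho$, and $\sum_j|\xi_{lj}|\le\sqrt n$ give

$$\langle q_l,e^{iuz}\rangle=\sum_j\xi_{lj}\{\rho(Z_{lj}-z)-\rho(z)\}=z/\sqrt n+o_P(1).$$

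The projection of $e^{iuz}$ on the span of $1$ and $u$ has norm at most $C(\rho(z)+|\psi(z)|)=o_P(1)$. Therefore $\|q_l^\perp\|_\lambda\ge|z|/\sqrt n-o_P(1)\gtrsim_P1$.

ii) Define $M_l(\mathbf x)=p^{-1}\mathbb P_n[U_l(e^{i\mathbf x\cdot\mathbf U}-1)]$. Differentiating the characteristic function of $\mathbf U$ shows that $\mathbb EM_l(\mathbf x)\to i\alpha x_l^{\langle\alpha-1\rangle}$. The tail bound gives, for all $K>0$,

$$\mathbb E[\|\mathbf U\|;\|\mathbf U\|>K]\le CpK^{1-\alpha},\qquad \mathbb E[\|\mathbf U\|^2;\|\mathbf U\|\le K]\le CpK^{2-\alpha}.$$

Since $np\to\infty$, truncation and Chebyshev's inequality yield $M_l(\mathbf x)\to_Pi\alpha x_l^{\langle\alpha-1\rangle}$ for each $\mathbf x$. The same two bounds with $K=1/\eta$ give

$$\mathbb E\sup_{\|\mathbf x-\mathbf x'\|\le\eta}|M_l(\mathbf x)-M_l(\mathbf x')|\le p^{-1}\mathbb E[\|\mathbf U\|\min(2,\eta\|\mathbf U\|)]\le C\eta^{\alpha-1}.$$

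Thus the convergence is uniform on compact sets, and $|M_l(\mathbf x)|\le O_P(1)(1+\|\mathbf x\|)$ everywhere. Consequently,

$$\sup_{\mathbf x}\frac{|M_l(\mathbf x)-i\alpha x_l^{\langle\alpha-1\rangle}|}{1+\|\mathbf x\|^2}=o_P(1). \tag{22}$$

Set $x_r=(B^T\mathbf t)_r/s_r$ and $x'_r=t_kB_{kr}/s_r$. The expression in parentheses in (6) equals

$$\frac p{s_l}\{M_l(\mathbf x)-M_l(\mathbf x')\}+\Big\{\mathbb P_nZ_l+\frac p{s_l}M_l(\mathbf x')\Big\}\Big\{1-\prod_{r\ne k}\mathbb P_ne^{it_rY_r}\Big\}.$$

In the second summand, the first factor is $O_P(p)(1+\|\mathbf t\|)$, since $n^{-1/2}\le p$. The second factor is at most $C\|\mathbf t\|\,\mathbb P_n\|\mathbf U\|=O_P(1/\sigma_n)\|\mathbf t\|$ in modulus.

By (22) and the Hölder continuity of $u^{\langle\alpha-1\rangle}$, the first summand is

$$p\,q_l(t_l)\mathbf 1_{\{k\ne l\}}+o_P(p)(1+\|\mathbf t\|^2),$$

uniformly on the stated segment. Multiplying by $it_k$ and taking norms proves ii).

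iii) Put $B=I$ in (6). In the two averages containing $Z_l$, replace each factor $e^{it_rZ_r}$ with $r\ne l$ by 1. Each replacement changes an average by at most $|t_r|\,\mathbb P_n|Z_lZ_r|$. Next replace the product of marginal averages by 1, at a cost of at most $\mathbb P_n|Z_l|\sum_r|\mathbb P_nf_r|$.

After multiplication by $it_k$, Lemmas 1 iii) and 4 bound the norm of the total error by

$$O_P\big(n^{-1/2+\varepsilon}(\sigma_n^{-1}+p)\big)=O_P(n^{-1/2+\varepsilon}p).$$

What remains is $n^{-1/2}it_kq_l(t_l)$ if $k\ne l$, and zero if $k=l$. ∎

## References

[1] J. Anderson, N. Goyal, A. Nandi, and L. Rademacher, "Heavy-tailed independent component analysis," in *Proc. IEEE FOCS*, 2015, arXiv:1509.00727.

[2] ——, "Heavy-tailed analogues of the covariance matrix for ICA," in *Proc. AAAI*, 2017, arXiv:1702.06976.

[3] J. F. Cardoso, "On the performance of orthogonal source separation algorithms," in *Proc. EUSIPCO*, 1994, pp. 776–779.

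[4] A. Chen and P. J. Bickel, "Consistent independent component analysis and prewhitening," *IEEE Trans. Signal Process.*, vol. 53, no. 10, pp. 3625–3632, 2005.

[5] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, vol. 36, pp. 287–314, 1994.

[6] R. A. Davis, K. Knight, and J. Liu, "M-estimation for autoregressions with infinite variance," *Stochastic Process. Appl.*, vol. 40, pp. 145–180, 1992.

[7] R. A. Davis and S. Ng, "Time series estimation of the dynamic effects of disaster-type shocks," arXiv:2107.06663, 2022.

[8] R. A. Davis and S. Resnick, "Limit theory for the sample covariance and correlation functions of moving averages," *Ann. Statist.*, vol. 14, pp. 533–558, 1986.

[9] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.

[10] J. Eriksson and V. Koivunen, "Characteristic-function based independent component analysis," *Signal Process.*, vol. 83, pp. 2195–2208, 2003.

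[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley, 1971.

[12] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Process.*, vol. 45, pp. 1712–1725, 1997.

[13] S. I. Resnick, *Extreme Values, Regular Variation, and Point Processes*. New York: Springer, 1987.

[14] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*. New York: Chapman & Hall, 1994.

[15] Y. Shereshevski, A. Yeredor, and H. Messer, "Super-efficiency in blind signal separation of symmetric heavy-tailed sources," in *Proc. IEEE Workshop Stat. Signal Process.*, 2001, pp. 78–81.
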